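# Min-max-min Robust Spanning Trees and Matroid Bases: A Logarithmic Threshold under Discrete Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** In min-max-min robust optimization, $k$ feasible solutions are prepared, and the cheapest one is used when one of $m$ cost scenarios is revealed. Buchheim and Kurtz gave approximation schemes for fixed $m$. We show that the decisive parameter is $m-k$. For nonnegative costs and $k<m$, we compute a $(1+\varepsilon)$-approximation in deterministic time $2^{O_\varepsilon(m-k)}$ times a polynomial of fixed degree. This holds for spanning trees, more generally for bases of matroids represented over a fixed finite field, and also for shortest paths and minimization knapsack. These problems therefore have a PTAS if $m-k=O(\log n)$, where $n$ is the number of variables. Under the Exponential Time Hypothesis this is best possible: for each fixed $k\ge2$, any bound on $m-k$ in $\omega(\log n)$ excludes every finite approximation ratio in polynomial time.

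**Keywords** Robust Optimization · $k$-Adaptability · Discrete Uncertainty · Matroids

## 1 Introduction

Routes, networks and schedules often have to be planned before their costs are known. We consider a feasible set $X\subseteq\{0,1\}^n$ and a list $U=\{c_1,\dots,c_m\}$ of possible cost vectors. Classical robust optimization commits to one solution:

$$\min_{x\in X}\ \max_{c\in U}\ c^\top x. \tag{M$^2$}$$

For many tractable combinatorial problems, this is NP-hard already with two scenarios [1,20]. A more flexible model, studied for convex uncertainty in [9], prepares $k$ alternatives:

$$\min_{x^{(1)},\dots,x^{(k)}\in X}\ \max_{c\in U}\ \min_{i=1,\dots,k}\ c^\top x^{(i)}. \tag{M$^3$}$$

The discrete case was investigated by Buchheim and Kurtz [8]. For fixed $k<m$, they proved NP-hardness for shortest paths, spanning trees and matchings. For fixed $m$, they obtained pseudopolynomial algorithms, as well as an FPTAS for shortest paths, spanning trees and knapsack. Later work treats discrete budgeted uncertainty [16] and a stochastic variant [10]. Kurtz [21] studied convex uncertainty with $k$ close to $n$ and asked about similar results for discrete sets.

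Even for $k=1$, the approximation schemes for spanning trees in [1,17,23] have running times whose degree grows with $m$. For arbitrary $m$, randomized rounding gives the ratio $O(\log m/\log\log m)$ [11]. Schemes with a polynomial of fixed degree are known for matroids with one budget [13], and for integer programs with few, slightly relaxed constraints [7]. Matroid problems with several exact constraints are fixed-parameter tractable in the number of constraints and the largest coefficient [14]. We know of no earlier PTAS for min-max spanning trees with logarithmically many scenarios.

In this paper, we replace the assumption that $m$ is fixed by $m-k=O(\log n)$. Our main result, Theorem 5, is a $(1+\varepsilon)$-approximation for (M³) with nonnegative costs in time

$$2^{\kappa(\varepsilon)(m-k)}\,L^{O(1)},$$

where $L$ is the input size. For spanning trees and matroids represented over a fixed finite field, $\kappa(\varepsilon)=(1/\varepsilon)^{O(1/\varepsilon)}$. The main difficulty lies in this case. One of its ingredients also covers shortest paths and minimization knapsack, with $\kappa(\varepsilon)=O(\log(1/\varepsilon))$.

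In Section 3, we show that the dependence on $m-k$ is optimal for every fixed $k\ge2$ under the Exponential Time Hypothesis (ETH). In Section 4, we reduce (M³) to min-max problems with at most $m-k+1$ scenarios, which extends the algorithms of [8] from fixed $m$ to fixed $m-k$. Section 5 treats budget constraints combined with a linear-algebraic feasibility condition. In Section 6, we reduce matroids of arbitrary rank to that setting. For perfect matchings we obtain the lower bound and the reduction, but no PTAS.

## 2 Preliminaries

Throughout, $X\ne\emptyset$, all costs are nonnegative integers, and $d:=m-k\ge1$. The case $k\geq m$ amounts to solving each scenario separately. By knapsack we mean $X=\{x\in\{0,1\}^n: a^\top x\ge b\}$ with nonnegative integer data. We assume that $1/\varepsilon\ge4$ is an integer.

Let $\mathrm{OPT}$ be the optimal value of (M³), and put $\mathrm{opt}(S)=\min_{x\in X}\max_{c\in S}c^\top x$ for $\emptyset\ne S\subseteq U$. Assigning each scenario to its best prepared solution gives, as in [8, Theorem 4],

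$$\mathrm{OPT}=\min_{U_1,\dots,U_k}\ \max_i\ \mathrm{opt}(U_i), \tag{1}$$

where the minimum ranges over partitions of $U$. Splitting a class never increases the value. We may thus require $k$ nonempty classes, each of which then has at most $d+1$ scenarios.

*Example 1* Let $X$ consist of the unit vectors $e_1,\dots,e_k$. Put $c_i=\mathbf 1-e_i$ for $i<k$ and $c_i=i(\mathbf 1-e_k)$ for $k\le i\le m$. The only partition of value zero is $\{c_1\},\dots,\{c_{k-1}\},\{c_k,\dots,c_m\}$. So a class of size $d+1$ can be necessary for any finite approximation ratio. □

Vector inequalities and rounding are componentwise, and $u^+=\max\{u,0\}$. For a matrix $A$ and a set $B$ of columns, $A(B)$ is their sum. Let $\nu(r,t)$ be the number of vectors $z\in\mathbb Z_{\ge0}^r$ with $\|z\|_1\le t$. For every $\lambda>0$, the sum of $(1+\lambda)^{-\|z\|_1}$ over $\mathbb Z_{\ge0}^r$ equals $(1+1/\lambda)^r$. Hence

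$$\ln\nu(r,t)\le r\ln(1+1/\lambda)+\lambda t. \tag{2}$$

## 3 Complexity

We use two NP-complete problems: Partition with $s$ positive integers, and 2-colorability of hypergraphs with $s$ vertices and edges of size two or three. The textbook reductions from 3-SAT make $s$ linear in the number of variables and clauses. By the sparsification lemma [18], ETH therefore gives a constant $\beta>0$ such that neither problem can be solved in time $2^{\beta s}$ times a polynomial. A reduction from coloring was used for the stochastic variant in [10].

**Theorem 1** *Fix $k\ge2$. For shortest paths, spanning trees, perfect matchings and knapsack, deciding whether $\mathrm{OPT}=0$ is NP-hard, even for costs in $\{0,1\}$. Under ETH, it cannot be done in time $2^{\beta(m-k)}L^{O(1)}$.*

*Proof* Take a hypergraph with $s\ge3$ vertices. Add $k-2$ vertices, each forming an edge of size two with every other vertex. The new hypergraph is $k$-colorable if and only if the original one is 2-colorable. Introduce a scenario $c_u$ for each vertex $u$, so that $m-k=s-2$.

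For each hyperedge $f$, we build a gadget with one marked edge for each $u\in f$. This edge costs one in scenario $c_u$, and all other costs are zero.

- For paths and trees, the gadget consists of $|f|$ parallel paths of length two, each with one marked edge. The gadgets are joined in series.
- For matchings, the gadget is a $2\times|f|$ grid in which the edges at one vertex of degree $|f|$ are marked. The gadgets are disjoint.

Every feasible solution uses a marked edge in each gadget. Conversely, every choice of one marked edge per gadget extends to a feasible solution without further marked edges. Thus $\mathrm{opt}(S)=0$ if and only if the vertices belonging to $S$ contain no hyperedge. By (1), $\mathrm{OPT}=0$ is equivalent to $k$-colorability.

For knapsack, take Partition numbers $a_1,\dots,a_s$ with sum $2\tau$ and add $k-2$ items of size $\tau$. Let $b=(k-1)\tau$, and let the scenarios be the unit vectors. Then $\mathrm{opt}(S)=0$ if and only if the items belonging to $S$ have total size at most $\tau$. By (1), $\mathrm{OPT}=0$ if and only if the Partition instance is solvable. Again $m-k=s-2$. □

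**Corollary 1** *Assume ETH, fix $k\ge2$, and let $f(n)/\log n\to\infty$. For the problems of Theorem 1, no polynomial-time algorithm achieves a finite ratio on all instances with $m-k\le f(n)$.*

*Proof* Such an algorithm decides whether $\mathrm{OPT}=0$. Pad the instances above to $n=2^{\lceil\beta' s\rceil}$ variables, using pendant edges, isolated edges or items of size zero, all of cost zero. For any constant $\beta'>0$ and large $s$, this is possible and gives $m-k\le f(n)$. For sufficiently small $\beta'$, the running time is at most $2^{\beta s}$ times a polynomial in the original input size, a contradiction. □

## 4 Reduction to Few Scenarios

Let $\alpha\ge1$. Suppose that an oracle returns, for every nonempty $S\subseteq U$ with $|S|\le d+1$, a solution $x_S$ with

$$v(S):=\max_{c\in S}c^\top x_S\le\alpha\,\mathrm{opt}(S).$$

Put $v(\emptyset)=0$ and let $x_\emptyset$ be any feasible solution. Instead of enumerating all partitions, we first pair up scenarios greedily. Either the pairs suffice, or they contain all but at most one scenario of each optimal class. A similar use of matchings appears in parameterized graph coloring [12].

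---
**Algorithm 1** Reduction from (M³) to (M²) with at most $d+1$ scenarios

1. Set $p:=\min\{d,\lfloor m/2\rfloor\}$ and $W:=\emptyset$.
2. For $i=1,\dots,p$, choose a pair $P_i\subseteq U\setminus W$ minimizing $v(P_i)$ and add its elements to $W$.
3. If $p=d$, record the partition into $P_1,\dots,P_d$ and the singletons of $U\setminus W$.
4. Let $R_1,\dots,R_k$ be the singletons of $U\setminus W$, followed by empty sets.
5. Set $f_0(\emptyset):=0$ and $f_0(S):=\infty$ for $S\neq\emptyset$. For $i=1,\dots,k$ and $S\subseteq W$, compute
$$f_i(S):=\min_{T\subseteq S,\ |T\cup R_i|\le d+1}\max\{f_{i-1}(S\setminus T),\,v(T\cup R_i)\}.$$
6. If $f_k(W)<\infty$, record a partition attaining this value.
7. Choose a recorded partition whose largest $v$-value is smallest. Return the solutions $x_S$ of its classes.
---

**Theorem 2** *Algorithm 1 computes an $\alpha$-approximation for (M³). It uses $O(m^2+4^dm)$ oracle calls and $9^dL^{O(1)}$ additional time.*

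*Proof* Step 4 is well defined, since $|U\setminus W|$ equals $m-2d\le k$ or is at most one. Each recorded partition has $k$ classes, some possibly empty. The complexity bounds follow from $|W|\le2d$.

Fix an optimal partition into $k$ nonempty classes. Every subset $S$ of a class satisfies $v(S)\le\alpha\,\mathrm{OPT}$. If each class has at most one scenario outside $W$, then Step 5 considers this partition, and $f_k(W)\le\alpha\,\mathrm{OPT}$.

Otherwise, some class contains a pair $P$ disjoint from $W$. Then $p=d$, and $P$ was available throughout Step 2. Hence $v(P_i)\le v(P)\le\alpha\,\mathrm{OPT}$ for all $i$, and the partition of Step 3 has value at most $\alpha\,\mathrm{OPT}$. □

**Corollary 2** *If $m-k$ is fixed, then (M³) has pseudopolynomial algorithms for shortest paths, spanning trees, planar perfect matchings and knapsack. It has an FPTAS for shortest paths and spanning trees, and a polynomial algorithm for the global minimum cut problem.*

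*Proof* Use as oracles the corresponding algorithms for (M²) with a fixed number of scenarios [1,2,3,20]. □

**Corollary 3** *If nonnegative linear functions can be minimized over $X$ in polynomial time, then (M³) can be approximated within $m-k+1$ in time $9^{m-k}L^{O(1)}$.*

*Proof* A minimizer of $\sum_{c\in S}c^\top x$ approximates $\mathrm{opt}(S)$ within the factor $|S|$. □

## 5 Budgeted Words

We now develop a tool for the min-max subproblems. Fix a finite field $\mathbb F$ and let $\Sigma$ be a finite alphabet. Each letter $e$ has a matrix $T(e)\in\mathbb F^{D\times D}$, a rational weight $w(e)$, and a nonnegative rational cost column $A(e)$. For a word $P$, let $T(P)$ be the product of its matrices, and let $w(P)$ and $A(P)$ be the corresponding sums. We call $\|A(P)\|_1$ the *mass* of $P$. We assume that $T(P)=0$ for all words of length greater than $h\ge1$, where $h$ is given in unary.

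A set $\mathcal L$ of words *represents* $P$ if, for every linear functional $\varphi$ with $\varphi(T(P))\ne0$, some $Q\in\mathcal L$ satisfies $\varphi(T(Q))\ne0$ and $w(Q)\le w(P)$. This is the idea of representative families; see [15]. Representation is transitive, and it supports two operations.

*Pruning.* Scan a set of words by nondecreasing weight, and keep a word if its matrix is not in the span of those already kept. At most $D^2$ words remain, and they represent every word of the set. Words with zero matrix are never kept.

*Substitution.* If $\varphi(T(P'PP''))\ne0$ and $\mathcal L$ represents $P$, then some $Q\in\mathcal L$ satisfies $\varphi(T(P'QP''))\ne0$ and $w(Q)\le w(P)$. Indeed, $Y\mapsto\varphi(T(P')YT(P''))$ is linear.

A *$\rho$-table* for $(A,M)$ is a pruned set of words $Q$ with $A(Q)\le\rho\mathbf 1$ that represents every word $P$ with $A(P)\le\mathbf 1$ and mass at most $M$.

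Our first lemma uses recursive halving, a standard device that has also been applied to robust paths [22].

**Lemma 1** *Let $A$ have $r$ rows, let $M\ge1$, $0<\gamma\le1$, $h'\ge1$, and put $\ell=\lceil\log_2h'\rceil+2$. In time polynomial in the input size, $h'$ and $\nu(r,2M\ell/\gamma)$, one can compute a set $\mathcal L$ with the following property. Every word $P$ of length at most $h'$ and mass at most $M$ is represented by $\{Q\in\mathcal L:A(Q)\le A(P)+\gamma\mathbf 1\}$.*

*Proof* Give each letter the size $\|A(e)\|_1/M+1/h'$, so that the words in question have size at most two. Put $\xi_t=\gamma2^{-t}/\ell$. For $t=\ell,\dots,0$ and $z\in\mathbb Z^r_{\ge0}$ with $\|z\|_1\le2M\ell/\gamma$, we compute a list $\mathcal L_t(z)$.

At level $\ell$, each list contains only the empty word. For $t<\ell$, the candidates are the empty word and all words $Q'eQ''$, where $e$ is a letter and $Q',Q''$ occur in lists of level $t+1$. We obtain $\mathcal L_t(z)$ by pruning the candidates $Q$ with

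$$A(Q)\le\xi_t\big(z+(\ell-t)\mathbf 1\big). \tag{3}$$

We claim that a word $P$ of size at most $2^{1-t}$ is represented by $\mathcal L_t(z)$ for $z=\lfloor A(P)/\xi_t\rfloor$. This index is within the stated range. The claim is clear for the empty word, which is the only possibility when $t=\ell$.

Otherwise write $P=P'eP''$, where $P'$ and $P''$ have size at most $2^{-t}$. Let $\varphi(T(P))\ne0$. By induction and two substitutions, there is a candidate $Q'eQ''$ of weight at most $w(P)$ on which $\varphi$ is nonzero, with

$$A(Q'eQ'')\le A(P)+2\xi_{t+1}(\ell-t-1)\mathbf 1\le\xi_t\big(z+(\ell-t)\mathbf 1\big).$$

This proves the claim. By (3), the union of the lists of level zero has the required property. □

Lemma 1 is efficient for constant mass. The next lemma reduces the mass. Its proof combines a quadratic potential, as in Blackwell's approachability theorem [6], with special treatment of the few constraints that become dangerous, as in [5].

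**Lemma 2** *Let $A$ have $r$ rows, let $M\ge1$ and $1\le\rho\le2$, and let $1/\theta,1/\gamma\ge4$ be integers. Put $\delta=\theta\gamma^2/12$. One can construct at most $\nu(r,M/\delta)^3$ nonnegative matrices $A'$ with $r+2$ rows such that $\rho$-tables for all $(A',\theta M+2)$ yield a $\rho(1+4\gamma)$-table for $(A,M)$. The additional time is polynomial in the input size and $\nu(r,M/\delta)$.*

*Proof* Put $N=2/(\theta\delta)$ and $\xi=\gamma/N$. Enumerate all $z,y\in\mathbb Z^r_{\ge0}$ with $\|z\|_1,\|y\|_1\le M/\delta$, and all $p\in\{1,\dots,1/\delta+1\}$. Let $g=\delta y$. Let $b_i=\xi z_i$ if $z_i>0$, and $b_i=\delta$ otherwise. The corresponding matrix $A'$ has the rows

$$\frac{A_i}{b_i}\quad(i=1,\dots,r),\qquad \frac{N}{p\delta M}\,g^\top A,\qquad \frac NM\,\mathbf 1^\top A .$$

Add all words in the tables of these matrices to the alphabet as new letters. Apply Lemma 1 to $A$ with length bound $2N$, mass bound $3M$ and accuracy $\gamma$. Keep the resulting words $Q$ with $A(Q)\le\rho(1+4\gamma)\mathbf 1$, and prune them. Here $\ell\le9+2\log_2(1/(\theta\gamma))\le2/(\theta\gamma)$. Thus $6M\ell/\gamma\le M/\delta$, which gives the time bound.

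For correctness, let $A(P)\le\mathbf 1$, $\|A(P)\|_1\le M$ and $\varphi(T(P))\ne0$. By repeatedly taking a longest prefix of mass at most $M/N$, write

$$P=P_1e_1P_2\cdots e_{N'-1}P_{N'},\qquad N'\le N,$$

where each $P_t$ has mass at most $M/N$. We substitute table words $Q_t$ for the $P_t$ in turn, keeping $\varphi$ nonzero and never increasing the weight. We maintain an error vector $u\in\mathbb R^r$, initially zero, which after $t$ steps satisfies

$$\|u^+\|_1\le tM/N,\qquad \|u^+\|_2^2\le6\delta Mt/N. \tag{4}$$

In step $t$, put $a=A(P_t)$ and $S=\{i:u_i\ge\gamma\text{ or }a_i>\delta\}$. By (4), at most $6\delta M/\gamma^2=\theta M/2$ indices satisfy $u_i\ge\gamma$. At most $M/(N\delta)=\theta M/2$ indices satisfy $a_i>\delta$. Choose

$$(z_i,y_i)=\begin{cases}(\lfloor a_i/\xi\rfloor+1,\ 0)&i\in S,\\ (0,\ \lfloor u_i^+/\delta\rfloor)&i\notin S,\end{cases}\qquad p=\Big\lfloor\frac{Ng^\top a}{\delta M}\Big\rfloor+1.$$

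This triple was enumerated: $\|z\|_1\le M/\gamma+\theta M\le M/\delta$, $\|y\|_1\le M/\delta$, and $g\le\mathbf 1$ implies $p\le1/\delta+1$.

The corresponding matrix satisfies $A'(P_t)\le\mathbf 1$. For $i\le r$ with $u_i<\gamma$, the $i$-th entry of $A'(P_t)$ is also at most $a_i/\delta$. Therefore

$$\|A'(P_t)\|_1\le\theta M/2+\|a\|_1/\delta+2\le\theta M+2.$$

So the table of $A'$ provides a substitute $Q_t$. The vector $q=A(Q_t)/\rho$ satisfies

$$q\le b,\qquad g^\top(q-a)\le\delta M/N,\qquad\|q\|_1\le M/N. \tag{5}$$

Add $\Delta_i=q_i-a_i$ to $u_i$ for $i\notin S$, and leave the other entries unchanged. The first bound in (4) follows from (5). For $i\notin S$, we have $0\le u_i^+-g_i<\delta$ and $|\Delta_i|\le\delta$, where $u$ denotes the vector before the update. Hence

$$\sum_{i\notin S}u_i^+\Delta_i\le g^\top(q-a)+\delta\|q\|_1\le\frac{2\delta M}N,\qquad \sum_{i\notin S}\Delta_i^2\le\delta\|q+a\|_1\le\frac{2\delta M}N.$$

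Since $((u_i+\Delta_i)^+)^2\le(u_i^++\Delta_i)^2$, the second bound in (4) follows.

An entry $u_i$ changes only while it is below $\gamma$, so it never exceeds $\gamma+\delta\le2\gamma$. In a step with $i\in S$, we have $q_i-a_i\le\xi$. Summed over all steps, the differences $q_i-a_i$ are thus at most $2\gamma+N\xi=3\gamma$.

The word $Q_1e_1\cdots Q_{N'}$ consequently has cost at most $\rho(1+3\gamma)\mathbf 1$ and mass at most $(\rho+1)M\le3M$. It has at most $2N$ letters of the enlarged alphabet. Lemma 1 supplies a representative of cost at most $\rho(1+4\gamma)\mathbf 1$. □

**Theorem 3** *If $A$ has $m$ rows, a $(1+\varepsilon)$-table for $(A,m)$ can be computed in time $(1/\varepsilon)^{O(m)}$ times a polynomial in the input size. This table represents every word $P$ with $A(P)\le\mathbf 1$.*

*Proof* Let $J$ be minimal with $\varepsilon^Jm\le1$. Put $M_0=m$ and $M_{j+1}=\varepsilon M_j+2$, so that $M_j\le\varepsilon^jm+3$. At depth $j<J$, apply Lemma 2 with $\theta=\varepsilon$ and $\gamma_j=\varepsilon/(32(j+1)^2)$. At depth $J$, apply Lemma 1 with $h'=h$ and $\gamma=\varepsilon/4$, keep the words of cost at most $(1+\varepsilon/4)\mathbf 1$, and prune. The final factor is

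$$(1+\varepsilon/4)\prod_{j<J}(1+4\gamma_j)\le e^{\varepsilon/2}\le1+\varepsilon.$$

All matrices have at most $m+2J\le3m$ rows. Each arises from $A$ by at most $J$ multiplications with matrices of polynomial encoding length, so all numbers have polynomial length.

For $j<J$, the quantity $M/\delta$ of Lemma 2 is $t_j=O(m\varepsilon^{j-3}(j+1)^4)$. Apply (2) with $\lambda=\varepsilon^3$ for $j\le3$, and with $\lambda=2^{j/2}$ for $j\ge4$. This gives

$$\sum_{j<J}\ln\nu(3m,t_j)=O(m\log(1/\varepsilon))+O\Big(m\sum_{j\ge4}(j+1)^42^{-j/2}\Big)=O(m\log(1/\varepsilon)).$$

This bounds both the size of the recursion tree and the work at its inner nodes. At a leaf, $M_J\le4$, so $2M_J\ell/\gamma=O(\log(2h)/\varepsilon)$. By (2) with $\lambda=\varepsilon$, the value of $\nu$ in Lemma 1 is at most $(1/\varepsilon)^{O(m)}(2h)^{O(1)}$. □

## 6 Approximation Complexity

Let $\mathcal M$ be a matroid on $E$ with rank function $\mathrm{rk}$, represented by vectors $v_e$ over $\mathbb F$. Independence in rank $\sigma$ can be expressed by matrices of order $2^\sigma$, so Theorem 3 can handle rank $O(m)$. Our task is to reduce an arbitrary rank to this case.

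We use three standard facts [24]. Linear optimization over the independence and base polytopes with additional linear constraints is polynomial. So is submodular function minimization. Finally, a vector $z\ge0$ dominates a point of the base polytope if

$$z(E\setminus Y)\ge\mathrm{rk}(E)-\mathrm{rk}(Y)\qquad\text{for all }Y\subseteq E. \tag{6}$$

The first lemma is a weighted form of the iterative relaxation of Király, Lau and Singh [19].

**Lemma 3** *Let $z\ge0$ satisfy (6). Let $A\ge0$ satisfy $\|A(e)\|_1\le\eta$ whenever $z_e>0$. Then a base $B$ with $A(B)\le Az+2\eta\mathbf 1$ can be found in polynomial time.*

*Proof* Restrict the matroid to the support of $z$, which is spanning by (6). Put $b=Az$ and call all rows active. Repeatedly compute a vertex $x$ of the base polytope intersected with the active constraints $A_ix\le b_i$. This set is initially nonempty and remains so. If some $x_e=0$, delete $e$. If some $x_e=1$, contract $e$ and subtract $A(e)$ from $b$.

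Otherwise, all $n'\geq1$ remaining coordinates are fractional. By the usual uncrossing argument, $x$ is determined by active rows and a chain of tight rank constraints. Ranks are integers, so each set of the chain adds at least two elements to its predecessor, starting from the empty set. Hence at least $n'/2$ rows are active. The remaining entries of $A$ sum to at most $\eta n'$, so some active row has sum at most $2\eta$. Deactivate this row.

The contracted elements finally form a base. While row $i$ is active, we have $b_i\ge0$. After its deactivation, its cost grows by at most $2\eta$. □

The second lemma, based on principal partitions, shows that a nearly spanning fractional solution covers all but a small rank after slight scaling.

**Lemma 4** *Let $\eta>0$, and let $y$ lie in the independence polytope with $y(E)\ge\mathrm{rk}(E)-s$. Let $F\subseteq E$ minimize $\mathrm{rk}(F)-(1+\eta)y(F)$. Then:*

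*(a) $\mathrm{rk}(E)-\mathrm{rk}(F)\le(1+1/\eta)s$.*

*(b) If $F\cup C$ is spanning, then $(1+\eta)y+\mathbf 1_C$ satisfies (6).*

*Proof* Put $\sigma=\mathrm{rk}(E)-\mathrm{rk}(F)$. Comparing $F$ with $E$ and using $y(F)\le\mathrm{rk}(F)$ gives

$$\sigma\ge(1+\eta)y(E\setminus F)\ge(1+\eta)(\sigma-s),$$

which is (a). Comparing $F$ with $F\cap Y$ and using submodularity gives

$$(1+\eta)y(F\setminus Y)\ge\mathrm{rk}(F)-\mathrm{rk}(F\cap Y)\ge\mathrm{rk}(F\cup Y)-\mathrm{rk}(Y).$$

Adding $|C\setminus Y|\ge\mathrm{rk}(E)-\mathrm{rk}(F\cup Y)$ proves (b). □

It is tempting to pay for $y$ and then complete $F$ by a few elements of an optimal base. However, the budget of these elements may already have been spent on $y$. We therefore repeat the construction several times, such that the sets charged twice are disjoint, and take the average. This step resembles Baker's shifting technique [4].

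**Theorem 4** *Let $A\ge0$ have $m$ rows. In time $2^{(1/\varepsilon)^{O(1/\varepsilon)}m}$ times a polynomial in the input size, one can either find a base $B$ of $\mathcal M$ with $A(B)\le(1+\varepsilon)\mathbf 1$, or correctly report that no base satisfies $A(B)\le\mathbf 1$.*

*Proof* Put $K=6/\varepsilon$, $\eta=1/K$ and $s_j=(K+2)^jKm$. Call $e$ *heavy* if $\|A(e)\|_1>\eta$, and *light* otherwise.

*The algorithm.* For each $a\in\{0,\eta,\dots,1\}^m$, compute a point $y(a)$ of the independence polytope that maximizes the sum of its entries, subject to $Ay(a)\le a$ and to being supported on light elements. Compute a corresponding minimizer $F(a)$ as in Lemma 4.

Enumerate all tuples $(a_1,\dots,a_K)$ of such vectors, and write $y_j=y(a_j)$ and $F_j=F(a_j)$. Discard the tuple unless

$$\mathrm{rk}(E)-\mathrm{rk}(F_j)\le(K+1)s_{j-1}\qquad(j=1,\dots,K). \tag{7}$$

For a remaining tuple, let $V_j$ be the quotient of the span of all $v_e$ by the span of those with $e\in F_j$. Let $\pi_j(e)$ be the image of $v_e$ in $V_j$. The direct sum $V=\bigoplus_jV_j$ has dimension $\sigma\le s_K$.

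We define an instance of Section 5 with zero weights. Its letters are the pairs $(e,I)$ with $e\in E$ and $\emptyset\ne I\subseteq\{1,\dots,K\}$. The matrix $T(e,I)$ describes multiplication by $\bigwedge_{j\in I}\pi_j(e)$ in the exterior algebra of $V$. Thus $D=2^\sigma$, and we can take $h=\sigma+1$. The costs are

$$\hat A(e,I)=\begin{cases}A(e)&\text{if $e$ is heavy},\\ \eta|I|\,A(e)&\text{if $e$ is light}.\end{cases}$$

Let $\varphi(Y)$ be the top-degree coefficient of the image of $1$ under $Y$. Then $\varphi(T(P))\ne0$ if and only if, for every $j$, the vectors $\pi_j(e)$ from the letters $(e,I)$ of $P$ with $j\in I$ form a basis of $V_j$.

Put

$$\bar a=\eta\sum_ja_j,\qquad b=(1+2\eta)\mathbf 1-\bar a>0.$$

Divide the $i$-th row of $\hat A$ by $b_i$ and apply Theorem 3 with accuracy $\eta$. Search the table for a word $Q$ with $\varphi(T(Q))\ne0$. Any such word satisfies $\hat A(Q)\le(1+\eta)b$. If no tuple yields one, report that no base exists within the budgets.

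*From a word to a base.* Suppose that $Q$ is found. Let $H$ be the set of heavy elements in $Q$. Let $C_j$ be the set of elements occurring in a letter $(e,I)$ of $Q$ with $j\in I$. Then $F_j\cup C_j$ is spanning. The vector

$$z=\eta\sum_{j=1}^K\Big((1+\eta)y_j+\mathbf 1_{C_j\setminus H}\Big)$$

is supported on light elements. By Lemma 4(b), it satisfies (6) for all $Y\supseteq H$. These are exactly the inequalities (6) for $\mathcal M/H$. Moreover,

$$A(H)+Az\le\hat A(Q)+(1+\eta)\bar a\le(1+\eta)(1+2\eta)\mathbf 1.$$

Apply Lemma 3 in $\mathcal M/H$ and add a maximal independent subset of $H$. This gives a base of $\mathcal M$ of cost at most $(1+5\eta+2\eta^2)\mathbf 1\le(1+\varepsilon)\mathbf 1$.

*Existence of a word.* Suppose that a base $B^*$ satisfies $A(B^*)\le\mathbf 1$. Let $S_0$ be its set of heavy elements. Since $\|A(B^*)\|_1\le m$, we have $|S_0|\le Km=s_0$. We construct a tuple together with sets $S_0\subseteq S_1\subseteq\dots\subseteq S_K\subseteq B^*$ satisfying $|S_j|\le s_j$.

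Given $S_{j-1}$, obtain $a_j$ by rounding $A(B^*\setminus S_{j-1})$ up to multiples of $\eta$. The incidence vector of $B^*\setminus S_{j-1}$ is feasible for the program defining $y_j$. Hence $y_j(E)\ge\mathrm{rk}(E)-s_{j-1}$, and Lemma 4(a) gives (7). Choose a base $D_j\subseteq B^*$ of $\mathcal M/F_j$ and put $S_j=S_{j-1}\cup D_j$. By (7), $|S_j|\le(K+2)s_{j-1}=s_j$.

Form a word $P$ with one letter $(e,\{j:e\in D_j\})$ for each $e\in\bigcup_jD_j$. Then $\varphi(T(P))\ne0$, and

$$\hat A(P)\le A(S_0)+\eta\sum_jA(D_j\setminus S_0)\le\eta\sum_jA(S_j).$$

The sets $S_j\setminus S_{j-1}$ are disjoint subsets of $B^*$. Therefore

$$\begin{aligned}\hat A(P)+\bar a&\le\eta\sum_{j=1}^K\big(A(S_j)+A(B^*\setminus S_{j-1})\big)+\eta\mathbf 1\\&=A(B^*)+\eta\sum_{j=1}^KA(S_j\setminus S_{j-1})+\eta\mathbf 1\ \le\ (1+2\eta)\mathbf 1.\end{aligned}$$

Thus $\hat A(P)\le b$. The table for this tuple represents $P$, so the search succeeds.

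*Running time.* There are $(K+1)^{Km}$ tuples. Each instance of Theorem 3 has fewer than $2^K|E|$ letters and matrices of order at most $2^{s_K}$. As $s_K=K^{O(K)}m$, the time bound follows. □

We can now prove the main result.

**Theorem 5** *For nonnegative costs and $k<m$, a $(1+\varepsilon)$-approximation for (M³) can be computed deterministically in time $2^{\kappa(\varepsilon)(m-k)}L^{O(1)}$, where the exponent of $L$ is an absolute constant and*

*(a) $\kappa(\varepsilon)=(1/\varepsilon)^{O(1/\varepsilon)}$ for spanning trees and for bases of a matroid given by a representation over a fixed finite field;*

*(b) $\kappa(\varepsilon)=O(\log(1/\varepsilon))$ for shortest paths and minimization knapsack.*

*Proof* By Theorem 2, it suffices to approximate $\mathrm{opt}(S)$ for $|S|\le d+1\le2d$. Given $\tau>0$, let $A$ have the rows $c^\top/\tau$ for $c\in S$. We first describe a test that either finds a solution of value at most $(1+\varepsilon)\tau$ or correctly reports $\mathrm{opt}(S)>\tau$.

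In case (a), the test is Theorem 4. Note that graphic matroids are representable over every field.

For shortest paths in a graph with $n_0$ nodes, take the arcs as letters, replacing each undirected edge by two arcs. Index the matrices by pairs $(v,t)$, where $v$ is a node and $0\le t<n_0$. The matrix of an arc $(u,v)$ has ones in the positions $((u,t),(v,t+1))$ and zeros elsewhere, so $h=n_0$ is a valid length bound. Let $\varphi$ sum the entries in row $(\text{source},0)$ and the columns $(\text{target},t)$. Then $\varphi(T(P))\ne0$ exactly for the source-target walks with fewer than $n_0$ arcs. Apply Theorem 3 with zero weights, look for such a walk in the table, and remove its cycles.

For knapsack, use a chain with two parallel arcs for each item $j$. One selects the item and carries its costs and weight zero. The other omits it and has cost zero and weight $a_j$. A path is feasible if and only if its weight is at most $\sum_ja_j-b$. Representation never increases the weight, so we can search the table for a feasible path.

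Run the test with $\tau=1/2$. If it succeeds, the solution has value zero by integrality. Otherwise $\mathrm{opt}(S)>0$. Binary search up to the sum of all costs then finds an integer $\tau$ at which the test succeeds and for which $\mathrm{opt}(S)>\tau-1$. Hence $\tau\le\mathrm{opt}(S)$, and the solution is a $(1+\varepsilon)$-approximation. □

**Corollary 4** *Consider (M³) with nonnegative costs for spanning trees, shortest paths or minimization knapsack, restricted to instances with $m-k\le f(n)$. If $f(n)=O(\log n)$, there is a PTAS, even when $k$ is part of the input. If $f(n)=\omega(\log n)$ and ETH holds, then for every fixed $k\ge2$ no finite ratio is achievable in polynomial time.*

*Proof* Combine Theorem 5 and Corollary 1. □
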